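\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\SKL}{I_{\mathrm{SKL}}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\trn}{\mathrm{tr}}
\newcommand{\tst}{\mathrm{te}}

\begin{document}

\title{On the Generalization Error of the Meta Gibbs Algorithm on Unseen Tasks: Exact Characterization and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the expected meta generalization error of the joint-training meta Gibbs algorithm. Bu et al.\ identified this error with a single symmetrized KL information. We show that their expression measures the error on the meta-training tasks, and that no functional of the joint law of tasks, data and parameters gives the error on an unseen task. We obtain an exact characterization consisting of two symmetrized KL informations and a difference of adaptation costs. For bounded losses we find the worst-case error up to universal constants, for all values of the number of tasks $m$, the sample size $n$, the inverse temperature $\gamma$, the task heterogeneity $\sigma$ and the sizes of the two parameter spaces. For unrestricted spaces it is $\min\{1,\frac{\gamma}{m}(1+\frac{\gamma}{m})(\sigma^2+\frac1n)\}$. Finally, resampling the meta parameter at test time restores the single-information formula and the rate $\gamma/(mn)$ in every environment.
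\end{abstract}

\section{Introduction}

A meta learner sees datasets from $m$ related tasks and extracts a parameter that should help on a task it has not seen. Its meta generalization error compares the population risk on this new task with the empirical risk reached in meta-training.

This error has been bounded by uniform convergence \cite{baxter}, by PAC-Bayesian methods \cite{pentina,amit,pacoh,zakerinia} and by information-theoretic methods \cite{jose,chen,hellstrom,wen}. Bu, Tetali, Aminian, Rodrigues and Wornell \cite{bu} sought an exact expression for the meta Gibbs algorithm, which samples the shared and the task-specific parameters from one Gibbs distribution. Their main theorem states that the error equals $\cI/\gamma$, where $\cI$ is the symmetrized KL information between the parameters and the data, averaged over the training tasks. They deduce that the error is non-negative and of order $\gamma/(mn)$.

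That theorem is false as stated. The quantity $\cI/\gamma$ is the error on fresh samples from the \emph{training} tasks. The step from these tasks to a new one can dominate it, even when all tasks are identical. We keep the valid part of the result and complete it.

The paper makes the following contributions.
\begin{itemize}
\item We characterize the error on an unseen task exactly, for every environment and temperature (Theorem~\ref{thm:exact}).
\item We prove that no formula depending only on the joint law of tasks, data and parameters is possible (Theorem~\ref{thm:nolaw}).
\item For bounded losses we give matching distribution-free upper and lower bounds over the whole range of parameters (Theorem~\ref{thm:rate}).
\item We give an adaptation rule whose error on unseen tasks is $\cI/\gamma$, and an implementation with finitely many samples of the meta parameter (Corollary~\ref{cor:swap} and Theorem~\ref{thm:particles}).
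\end{itemize}

\section{Preliminaries}

All spaces are standard Borel and logarithms are natural. We write $\KL(P\|Q)=\int\log(\dd P/\dd Q)\,\dd P$, also for $\sigma$-finite $Q$. The mutual, lautum \cite{palomar} and symmetrized KL informations are
\begin{gather*}
I(X;Y)=\KL(P_{X,Y}\|P_X\otimes P_Y),\qquad L(X;Y)=\KL(P_X\otimes P_Y\|P_{X,Y}),\\
\SKL(X;Y)=I(X;Y)+L(X;Y).
\end{gather*}
Their conditional versions are averaged over the conditioning variable. We use Pinsker's inequality $\mathrm{TV}(P,Q)^2\le\frac12\KL(P\|Q)$ and the Hellinger bound $\int(\sqrt{\dd P}-\sqrt{\dd Q})^2\le\KL(P\|Q)$.

A variable $X$ is $\sigma$-sub-Gaussian if $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. If $f(y,X)$ is centered and $\sigma$-sub-Gaussian for each $y$, the Donsker--Varadhan formula gives, as in \cite{xu},
\begin{equation}\label{eq:dv}
|\E f(Y,X)|\le\sigma\sqrt{2\,\E\KL(P_{Y|X}\|\mu)}
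\end{equation}
for every probability measure $\mu$. For $\mu=P_Y$ the right side is $\sigma\sqrt{2I(X;Y)}$.

The $(\gamma,\pi,f)$-Gibbs distribution is $P_{Y|X=x}(\dd y)\propto e^{-\gamma f(y,x)}\pi(\dd y)$. The next identity is due to Aminian et al.\ \cite{aminian}. Appendix~\ref{app:exact} proves the version we need.

\begin{lemma}\label{lem:gibbs}
Let $P_{Y|X}$ be the $(\gamma,\pi,f)$-Gibbs distribution with $\pi$ $\sigma$-finite. If $f$ is real-valued and integrable under $P_{X,Y}$ and $P_X\otimes P_Y$, then
$\SKL(X;Y)=\gamma\big(\E_{P_X\otimes P_Y}f-\E_{P_{X,Y}}f\big)$.
\end{lemma}

The letter $c$ denotes positive universal constants that may change from line to line. We write $x\asymp y$ if $cy\le x\le y/c$.

\section{Background and Related Work}

\textbf{Gibbs Algorithm and Generalization Error:} For a single task, Lemma~\ref{lem:gibbs} is an exact formula for the generalization error \cite{aminian}. Further exact expressions appear in \cite{perlaza}, and low-temperature bounds in \cite{maurer}. Combining an identity with \eqref{eq:dv} to obtain a fast rate is a device of \cite{aminian,bu}, which we reuse.

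\textbf{Gibbs Algorithms in Meta Learning:} The law of the meta parameter in \eqref{eq:learners} is an instance of the hyper-posterior of Rothfuss et al.\ \cite{pacoh}. Riou et al.\ \cite{riou} prove excess risk bounds with a $1/m$ term for a two-level Gibbs procedure with a tuned meta-level temperature. Those bounds do not determine the generalization error.

\textbf{Information-theoretic Bounds:} Jose and Simeone \cite{jose} split the error into an environment-level and a task-level part, and Theorem~\ref{thm:exact} uses their split. In \cite{josesim} they bound an average absolute gap in terms of task similarity. Single-step bounds of order $\sqrt{I/(mn)}$ are stated in \cite{chen,wen}. Wen et al.\ \cite{wen} observed that the arguments of \cite{chen,bu} contain an implicit independence assumption on the meta parameter. We know of no earlier counterexample, corrected identity or sharp rate for the meta Gibbs algorithm.

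\section{Meta Generalization Error of the Meta Gibbs Algorithm}

\subsection{Problem Formulation}

The setting is that of \cite{bu}. The training tasks $M_1,\dots,M_m$ and the test task $T$ are i.i.d.\ with law $P_\tau$. Each task independently generates a dataset of $n$ samples, giving $D_1,\dots,D_m$ and $D_T$. Samples within a dataset may be dependent. For a loss $\ell\ge0$, a meta parameter $u\in\cU$, a task-specific parameter $w\in\cW$ and a dataset $d=(z_1,\dots,z_n)$, put
\[
L_E(u,w,d)=\frac1n\sum_{j=1}^n\ell(u,w,z_j),\qquad L_P(u,w,t)=\E[L_E(u,w,D_T)\mid T=t].
\]

The meta Gibbs algorithm draws $(U,W_{1:m})$ from the Gibbs distribution with inverse temperature $\gamma>0$, energy $\frac1m\sum_iL_E(u,w_i,D_i)$ and prior $\pi(\dd u)\prod_i\pi_u(\dd w_i)$. This form of prior gives the common, task-by-task base-learner required in \cite{bu}. Set
\[
\beta=\gamma/m,\qquad V(u,d)=\int e^{-\beta L_E(u,w,d)}\pi_u(\dd w).
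\]
The meta-learner and the base-learner are then
\begin{equation}\label{eq:learners}
P_{U|D_{1:m}}(\dd u)\propto\pi(\dd u)\prod_{i=1}^mV(u,D_i),\qquad
Q_{u,d}(\dd w)=\frac{e^{-\beta L_E(u,w,d)}}{V(u,d)}\,\pi_u(\dd w).
\end{equation}
Thus $W_i\sim Q_{U,D_i}$, and on the test task we draw $W_T\sim Q_{U,D_T}$. By symmetry among the training tasks, the expected meta generalization error defined in \cite{bu} is
\[
\gen=\E L_P(U,W_T,T)-\E L_E(U,W_1,D_1).
\]

The priors may be $\sigma$-finite. We assume that the normalizing constants are positive and finite, and that $L_E$, $L_P$ and $\log V$ are integrable at both $(U,W_1,D_1,M_1)$ and $(U,W_T,D_T,T)$. This is automatic for bounded losses and proper priors.

\subsection{Characterization of Expected Meta Generalization Error}

Define the information used in \cite{bu} and the \emph{transfer gap} by
\[
\cI=\SKL(U,W_{1:m};D_{1:m}\mid M_{1:m}),\qquad
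\Delta=\E L_P(U,W_T,T)-\E L_P(U,W_1,M_1).
\]
The \emph{adaptation costs} on a training task and on the test task are
\[
C_\trn=\E\KL(Q_{U,D_1}\|\pi_U),\qquad C_\tst=\E\KL(Q_{U,D_T}\|\pi_U).
\]
The following theorem is proved in Appendix~\ref{app:exact}.

\begin{theorem}\label{thm:exact}
The meta Gibbs algorithm satisfies
\begin{equation}\label{eq:main}
\gen=\frac{\SKL(U;D_{1:m})}{\gamma}+\frac{\SKL(W_T;D_T\mid U,T)}{\beta}-\frac{C_\tst-C_\trn}{\beta}.
\end{equation}
Moreover,
\begin{equation}\label{eq:seen}
\frac{\cI}{\gamma}=\E L_P(U,W_1,M_1)-\E L_E(U,W_1,D_1),\qquad\text{so that}\qquad\gen=\frac{\cI}{\gamma}+\Delta .
\end{equation}
\end{theorem}

The first equality in \eqref{eq:seen} is the valid part of the proof of \cite[Theorem~1]{bu}. That proof goes on to treat $(M_1,D_1)$ as independent of $U$, and thereby drops $\Delta$. In \eqref{eq:main}, the first information is not conditioned on the tasks, so it also counts what $U$ learns about their identities. Two properties follow.

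\paragraph{Non-negativity after regularization} Add $C_\tst/\beta$ to the population risk and $C_\trn/\beta$ to the empirical risk. The gap between these regularized risks is exactly the sum of the two information terms, and is therefore non-negative. The error $\gen$ itself can be negative, by Theorem~\ref{thm:rate}.

\paragraph{Vanishing of the last term} The last term of \eqref{eq:main} is zero if $\KL(Q_{u,d}\|\pi_u)$ is a sum of an integrable function of $u$ and one of $d$. If $\cW$ is finite and each $\pi_u$ is a probability with all masses at least $p_0$, the term is at most $\beta^{-1}\log(1/p_0)$ in absolute value. It then disappears as $\gamma\to\infty$.

One might hope to replace the adaptation costs, which involve the prior, by some other information measure. The next theorem, proved in Appendix~\ref{app:nolaw}, excludes this.

\begin{theorem}\label{thm:nolaw}
\begin{enumerate}
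\item Let the priors be proper and let $\chi:\cU\times\cW\to[0,\infty)$ be bounded and measurable. Replace $\ell$ by $\ell+\chi$, and reweight the joint prior by $\exp(\beta\sum_i\chi(u,w_i))$. The joint law of all tasks, datasets and parameters, in training and in testing, is unchanged, while $\gen$ changes by $\E\chi(U,W_T)-\E\chi(U,W_1)$. Unless $P_{U,W_T}=P_{U,W_1}$, the error takes every real value as $\chi$ varies.
\item For all $m,n,\gamma$ there is a problem with a single possible task, i.i.d.\ samples, a loss in $[0,1]$, $|\cU|=|\cW|=2$ and a product prior, in which $P_{W_T}\ne P_{W_1}$. In this problem, functions $\chi$ of $w$ alone produce every real value of $\gen$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:refute}
Theorem~\ref{thm:nolaw} disproves \cite[Theorem~1]{bu}, whether or not the information there is conditioned on the tasks. With a product prior, the super-task Gibbs algorithm of \cite{bu} also has expected error $\gen$, so the formula for that error in \cite[Theorem~2]{bu} fails too.

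Adding $\chi$ does not change the sub-Gaussian parameter of $\ell(u,w,Z)$. Hence no finite bound on $\gen$ can depend only on that parameter and the joint law. This disproves \cite[Theorem~3]{bu} and the input-output mutual information bound of \cite{wen}. It also disproves \cite[Theorem~5.1]{chen}, on letting the base-learner output the pair $(u,w)$.
\end{remark}

\subsection{Example: Mean Estimation}

We revisit the example of \cite{bu}. A task has mean $\mu\sim\mathcal N(0,\sigma_\tau^2I_p)$, and its samples are i.i.d.\ with mean $\mu$ and covariance $\sigma_Z^2I_p$. The priors are Lebesgue measure, and
\[
\ell(u,w,z)=\alpha\|z-w\|^2+(1-\alpha)\|u-w\|^2,\qquad 0<\alpha<1 .
\]
Here $C_\tst=C_\trn$, and Theorem~\ref{thm:exact} gives (see Appendix~\ref{app:mean})
\begin{equation}\label{eq:mean}
\gen=\frac{2\alpha^2p\,\sigma_Z^2}{n}+\frac{2\alpha(1-\alpha)p\,\sigma_Z^2}{mn}+\frac{2\alpha(1-\alpha)p\,\sigma_\tau^2}{m}.
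\end{equation}

\begin{remark}[Effect of the environment]
The value given in \cite{bu} consists of the first two terms. The third depends on the spread of the tasks and persists as $n\to\infty$. When $\sigma_Z=0$, the tasks determine the datasets and $\cI=0$, although $\gen>0$ for $\sigma_\tau>0$.
\end{remark}

\section{Meta Generalization Error of the Task-swap Gibbs Algorithm}

The transfer gap arises because $U$ has seen $D_1$ but not $D_T$. We can remove it by letting the new dataset take the place of an old one. On receiving $D_T$, the \emph{task-swap Gibbs algorithm} draws $U'$ from the meta-learner in \eqref{eq:learners} run on $(D_T,D_2,\dots,D_m)$, and then draws $W'\sim Q_{U',D_T}$. Since $(U',W',T)$ has the law of $(U,W_1,M_1)$, identity \eqref{eq:seen} gives the following.

\begin{corollary}\label{cor:swap}
In every environment, $\E L_P(U',W',T)-\E L_E(U,W_1,D_1)=\cI/\gamma$.
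\end{corollary}

Retraining can be replaced by importance resampling. During meta-training, draw $U_1,\dots,U_R$ independently from $P_{U|D_{1:m}}$ and store the numbers $V(U_r,D_1)$. On the test task, select $U^*=U_r$ with probability proportional to $V(U_r,D_T)/V(U_r,D_1)$, and draw $W^*\sim Q_{U^*,D_T}$. Let
\[
\gen_R=\E L_P(U^*,W^*,T)-\E L_E(U,W_1,D_1).
\]
The case $R=1$ is the meta Gibbs algorithm.

\section{Distribution-free Upper and Lower Bounds}

Fix $\sigma\in[0,\frac12]$ and $k_U,k_W\in\{1,2,\dots,\infty\}$. Let $\mathfrak P$ be the class of problems in which
\begin{itemize}
\item the priors are proper, the loss lies in $[0,1]$, and the samples of each task are i.i.d.;
\item $L_P(u,w,T)$ is $\sigma$-sub-Gaussian under $T\sim P_\tau$ for every $(u,w)$;
\item $|\cU|\le2^{k_U}$ and $|\cW|\le2^{k_W}$, where $\infty$ means no restriction.
\end{itemize}
The choice $\sigma=\frac12$ admits every environment, and $\sigma=0$ admits identical tasks. Define
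\begin{gather*}
s=\sqrt{\sigma^2+\frac1{4n}},\qquad\theta=\min\{1,\beta s\},\qquad\omega=\min\Big\{\theta,\sqrt{\frac{k_U}{m}}\Big\},\\
\Gamma=\min\Big\{1,\ \frac\beta n,\ \sqrt{\frac{k_W}{n}+\frac{k_U}{mn}}\Big\}.
\end{gather*}
The next theorem is proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{thm:rate}
For all $m,n\ge1$, $\gamma>0$ and all $\sigma,k_U,k_W$ as above,
\[
\sup_{\mathfrak P}\gen\ \asymp\ \sup_{\mathfrak P}|\gen|\ \asymp\ \Gamma+(\sigma+\theta)\,\omega .
\]
More precisely:
\begin{enumerate}
\item Every problem in $\mathfrak P$ satisfies $0\le\cI/\gamma\le\Gamma$ and $|\Delta|\le3(\sigma+\theta)\omega$.
\item We have $\sup_{\mathfrak P}\gen\ge c\,[\Gamma+(\sigma+\theta)\omega]$ and $\sup_{\mathfrak P}\Delta\ge c\,\theta\omega$.
\item If $\beta\ge9$ and $\sigma\ge1/\beta$, some problem in $\mathfrak P$ has $\gen<0$.
\end{enumerate}
\end{theorem}

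The suprema range over priors too, and the extremal priors depend on $\beta$. For $\beta\ge1$ we have $\sigma\le\theta$, so $\theta\omega$ is the exact worst-case order of the term missing from the formula of \cite{bu}. For $k_U=k_W=\infty$, separating the cases $\beta s\le1$ and $\beta s>1$ gives
\begin{equation}\label{eq:free}
\sup_{\mathfrak P}\gen\asymp\min\Big\{1,\ \frac\gamma m\Big(1+\frac\gamma m\Big)\Big(\sigma^2+\frac1n\Big)\Big\}.
\end{equation}

\begin{remark}[Regimes]
The rate $\gamma/(mn)$ claimed in \cite{bu} is valid when $\gamma=O(m)$ and $\sigma^2=O(1/n)$. For arbitrary environments, \eqref{eq:free} is of order $\min\{1,\gamma/m\}$, however large $n$ is. For identical tasks it contains the additional term $\gamma^2/(m^2n)$. Thus at $\gamma=m\sqrt n$ the error can be of constant order, while $\cI/\gamma\le n^{-1/2}$.
\end{remark}

\begin{remark}[Comparison with earlier bounds]
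For losses in $[0,1]$, the environment-level term of the individual-task bound in \cite{jose} is $\sqrt{I(U;D_1)/2}$. Even with our estimate of $I(U;D_1)$ in Appendix~\ref{app:upper}, this gives only $O(\omega)$. Theorem~\ref{thm:rate} gains the factor $\sigma+\theta$. For example, with $\sigma=0$, $\gamma=m$ and unrestricted spaces, the rate improves from $n^{-1/2}$ to $1/n$. Also, \eqref{eq:free} removes the term $\gamma/n$ from the bound $\gamma/m+\gamma/n$ stated in \cite[Theorem~4]{bu}.
\end{remark}

Resampling overcomes these lower bounds. The proof is in Appendix~\ref{app:particles}.

\begin{theorem}\label{thm:particles}
For every problem in $\mathfrak P$ and every $R\ge1$,
\[
\Big|\gen_R-\frac{\cI}{\gamma}\Big|\le\frac{e^{10\beta^2s^2}}{R},\qquad\text{and hence}\qquad|\gen_R|\le\Gamma+\frac{e^{10\beta^2s^2}}{R}.
\]
\end{theorem}

For instance, take $\gamma=m$ and arbitrary environments. The worst-case error of the meta Gibbs algorithm is then of constant order, whereas $R=n$ stored samples give error $O(1/n)$.

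\section{Conclusion and Future Works}

The error of the meta Gibbs algorithm on an unseen task is a sum of two symmetrized KL informations, corrected by a difference of adaptation costs. The correction cannot be expressed through the joint law alone. We determined the worst-case order of the error for bounded losses, and showed that resampling the meta parameter recovers the single-information formula.

Our results concern expectations, and we have not optimized the constants. High-probability versions, and the sharp rate when the priors are required to be uniform, remain open.

\appendix

\subsection{Proofs of Lemma~\ref{lem:gibbs} and Theorem~\ref{thm:exact}}\label{app:exact}

\emph{Lemma~\ref{lem:gibbs}.} The laws $P_{X,Y}$ and $P_X\otimes P_Y$ are equivalent. Their log-likelihood ratio has the form
\[
\imath(x,y)=-\gamma f(y,x)-A(x)-B(y),
\]
where $A$ is the log-partition function and $B=\log(\dd P_Y/\dd\pi)$.

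Since $\imath^+\le e^{\imath}$, the function $(A+B)^-$ is integrable under the product law. By Fubini's theorem, $A^-$ and $B^-$ are integrable. Since $\imath^-\le e^{-\imath}$, the function $(A+B)^+$ is integrable under the joint law. Now $A^+\le(A+B)^++B^-$, and similarly for $B^+$. So $A$ and $B$ are integrable, and they cancel in $\SKL(X;Y)=\E_{P_{X,Y}}\imath-\E_{P_X\otimes P_Y}\imath$.

\emph{Theorem~\ref{thm:exact}.} Apply Lemma~\ref{lem:gibbs} to $(U,W_{1:m})$ and $D_{1:m}$, conditionally on $M_{1:m}$. Averaging and using symmetry gives \eqref{eq:seen}.

By \eqref{eq:learners}, the meta-learner is a Gibbs distribution with energy $-\sum_i\log V(u,D_i)$ and inverse temperature one. As $D_T$ is independent of $U$ and distributed as $D_1$, Lemma~\ref{lem:gibbs} gives
\begin{equation}\label{eq:env}
\SKL(U;D_{1:m})=m\big[\E\log V(U,D_1)-\E\log V(U,D_T)\big].
\end{equation}
Applied to the base-learner, conditionally on $(U,T)$, it gives
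\begin{equation}\label{eq:task}
\SKL(W_T;D_T\mid U,T)=\beta\big[\E L_P(U,W_T,T)-\E L_E(U,W_T,D_T)\big].
\end{equation}
Finally, $\log(\dd Q_{u,d}/\dd\pi_u)=-\beta L_E-\log V$, so
\begin{align*}
C_\trn&=-\beta\,\E L_E(U,W_1,D_1)-\E\log V(U,D_1),\\
C_\tst&=-\beta\,\E L_E(U,W_T,D_T)-\E\log V(U,D_T).
\end{align*}
Subtracting these equations and using \eqref{eq:env},
\[
\E L_E(U,W_T,D_T)-\E L_E(U,W_1,D_1)=\frac{\SKL(U;D_{1:m})}{\gamma}-\frac{C_\tst-C_\trn}{\beta}.
\]
Adding \eqref{eq:task} divided by $\beta$ proves \eqref{eq:main}.

\subsection{Proof of Theorem~\ref{thm:nolaw}}\label{app:nolaw}

The reweighted prior is again hierarchical. Its task-level part is proportional to $e^{\beta\chi(u,\cdot)}\pi_u$, and its meta-level part is proportional to $(\int e^{\beta\chi(u,\cdot)}\dd\pi_u)^m\pi(\dd u)$. These factors cancel the added energy, so both learners in \eqref{eq:learners} are unchanged. Both $L_E$ and $L_P$ increase by $\chi$, which gives the stated change in $\gen$.

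If some set has different probabilities under $P_{U,W_T}$ and $P_{U,W_1}$, take $\chi$ to be a non-negative multiple of its indicator or of the indicator of its complement. These choices produce every real change. This proves part 1.

For part 2, use environment I of Lemma~\ref{lem:model} below with $k_U=1$, $a=0$ and $\epsilon=\min\{\frac14,\sqrt n/\beta\}$. It gives $\Prob(W_1=1)>\Prob(W_T=1)$, and we apply the same argument to the set $\{w=1\}$.

\subsection{Example: Mean Estimation}\label{app:mean}

Let $\bar z$ be the sample mean of $d$. Up to a function of $d$ alone,
\[
L_E(u,w,d)=\|w-\alpha\bar z-(1-\alpha)u\|^2+\alpha(1-\alpha)\|u-\bar z\|^2 .
\]
Hence $Q_{u,d}=\mathcal N(\alpha\bar z+(1-\alpha)u,\,I_p/(2\beta))$. Its entropy is constant, so $C_\tst=C_\trn$. The meta-learner is $\mathcal N(\bar Z,\,I_p/(2\gamma\alpha(1-\alpha)))$, where $\bar Z$ is the mean of all training samples.

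For a Gibbs distribution proportional to $e^{-\lambda\|y-x\|^2}\dd y$, Lemma~\ref{lem:gibbs} gives $\SKL(X;Y)=2\lambda\operatorname{trace}\operatorname{Cov}(X)$. Therefore
\[
\SKL(U;D_{1:m})=\frac{2\gamma\alpha(1-\alpha)p}{m}\Big(\sigma_\tau^2+\frac{\sigma_Z^2}{n}\Big),\qquad
\SKL(W_T;D_T\mid U,T)=\frac{2\beta\alpha^2p\,\sigma_Z^2}{n}.
\]
Substitution in \eqref{eq:main} gives \eqref{eq:mean}.

\subsection{Proof of Theorem~\ref{thm:rate}: Upper Bounds}\label{app:upper}

\emph{Step 1: the training tasks.} Let $I_0=I(U,W_{1:m};D_{1:m}\mid M_{1:m})$. Given the tasks, the joint empirical risk of any fixed parameters is $1/(2\sqrt{mn})$-sub-Gaussian. By \eqref{eq:seen}, \eqref{eq:dv} and Jensen's inequality,
\[
\cI/\gamma\le\sqrt{I_0/(2mn)}.
\]
The bound $I_0\le\cI$ gives $\cI/\gamma\le\beta/(2n)$. Also $I_0\le k_U+mk_W$, and $\cI/\gamma\le1$ by \eqref{eq:seen}. Hence $0\le\cI/\gamma\le\Gamma$.

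\emph{Step 2: information estimates.} Define
\[
\bar L(u,w)=\E L_P(u,w,T),\qquad\xi(u,w,d)=\bar L(u,w)-L_E(u,w,d).
\]
Conditioning on the task and using Hoeffding's lemma shows that $\xi(u,w,D_1)$ is centered and $s$-sub-Gaussian. Define the probability measures
\[
\rho_u(\dd w)\propto e^{-\beta\bar L(u,w)}\pi_u(\dd w),\qquad
\nu(\dd u)\propto\Big(\int e^{-\beta\bar L(u,w)}\pi_u(\dd w)\Big)\prod_{i=2}^mV(u,D_i)\,\pi(\dd u).
\]
The measure $\nu$ depends only on $D_{2:m}$, and
\begin{equation}\label{eq:tilt}
Q_{u,d}(\dd w)\propto e^{\beta\xi(u,w,d)}\rho_u(\dd w),\qquad
P_{U,W_1|D_{1:m}}(\dd u,\dd w)\propto e^{\beta\xi(u,w,D_1)}\nu(\dd u)\rho_u(\dd w).
\end{equation}

Suppose in general that $P_{Y|X}\propto e^{\beta\xi(y,X)}\mu(\dd y)$, where $\mu$ is a probability and $\xi(y,X)$ is bounded, centered and $s$-sub-Gaussian. Let $B=\E\KL(P_{Y|X}\|\mu)$. Jensen's inequality and \eqref{eq:dv} give
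\[
B=\beta\,\E\xi(Y,X)-\E\log\int e^{\beta\xi(y,X)}\mu(\dd y)\le\beta\,\E\xi(Y,X)\le\beta s\sqrt{2B}.
\]
Thus $B\le2\beta^2s^2$.

Put $B_\trn=\E\KL(Q_{U,D_1}\|\rho_U)$ and $B_\tst=\E\KL(Q_{U,D_T}\|\rho_U)$. Apply the last bound to the first law in \eqref{eq:tilt} with $d=D_T$, conditionally on $U$. Apply it also to the second law, conditionally on $D_{2:m}$. With the chain rule, this gives
\[
B_\tst\le2\beta^2s^2,\qquad\E\KL(P_{U|D_{1:m}}\|\nu)+B_\trn\le2\beta^2s^2 .
\]

Let $I_1=I(U;D_1)$. Since the datasets are independent,
\[
I_1\le I(U;D_1\mid D_{2:m})\le\E\KL(P_{U|D_{1:m}}\|\nu),\qquad mI_1\le I(U;D_{1:m})\le k_U .
\]
Hence $I_1\le\min\{2\beta^2s^2,\,k_U/m\}$.

\emph{Step 3: the transfer gap.} Let $P$ and $P'$ be the laws of $(U,M_1,D_1)$ and $(U,T,D_T)$. As $M_1-D_1-U$ is a Markov chain, $\KL(P\|P')=I_1$. We have $\Delta=\int r\,\dd(P'-P)$, where $r(u,t,d)=\int L_P(u,w,t)Q_{u,d}(\dd w)$. Write $r=r_0+r_1+r_2$ with
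\[
r_0(u)=\int\bar L\,\dd\rho_u,\qquad r_1(u,t)=\int(L_P-\bar L)\,\dd\rho_u,\qquad r_2(u,t,d)=\int L_P\,\dd(Q_{u,d}-\rho_u).
\]

The term $r_0$ contributes zero. By Jensen's inequality, $r_1(u,T)$ is centered and $\sigma$-sub-Gaussian, so by \eqref{eq:dv} it contributes at most $\sigma\sqrt{2I_1}$ in absolute value. Pinsker's inequality gives $r_2^2\le\frac12\KL(Q_{u,d}\|\rho_u)$. By Cauchy--Schwarz and the Hellinger bound,
\[
\Big|\int r_2\,\dd(P'-P)\Big|^2\le\int\big(\sqrt{\dd P}-\sqrt{\dd P'}\big)^2\cdot2\int r_2^2\,\dd(P+P')\le I_1(B_\trn+B_\tst).
\]
Together with Step 2, this yields $|\Delta|\le\sqrt{I_1}\,(\sqrt2\,\sigma+2\beta s)$.

If $\beta s\le1$, then $I_1\le2\omega^2$, and so $|\Delta|\le3(\sigma+\theta)\omega$. If $\beta s>1$, then $\theta=1$ and $|\Delta|\le\mathrm{TV}(P,P')\le\min\{1,\sqrt{k_U/m}\}=\omega$. This proves part 1.

\subsection{Proof of Theorem~\ref{thm:rate}: Lower Bounds}\label{app:lower}

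Our examples are variants of the random energy model \cite{derrida}. We use two elementary facts. If $p_v\propto e^{x_v}$ on $[K]=\{1,\dots,K\}$, then the entropy of $p$ is at most $\log K$, so
\begin{equation}\label{eq:soft}
\sum_vp_vx_v\ge\log\Big(\frac1K\sum_ve^{x_v}\Big).
\end{equation}
A sum $H$ of independent uniform signs, scaled to have variance $h^2$, is $h$-sub-Gaussian and satisfies $\E H^4\le3h^4$. H\"older's inequality then gives $\E|H|\ge h/\sqrt3$ and $\E|H|^3\le\sqrt3\,h^3$.

The first lemma rests on a familiar estimate for maxima of random walks (compare \cite{orabona}).

\begin{lemma}\label{lem:walk}
Let $X_1,X_2,\dots$ be independent sums of $N$ independent uniform signs, and put
\[
\Psi(K,N,b)=\E\log\Big(\frac1K\sum_{v=1}^Ke^{bX_v}\Big).
\]
For $0<b\le1$ and $k\in\{1,2,\dots,\infty\}$, there is an integer $K$ with $2\le K\le2^k$ such that
$\Psi(K,N,b)\ge c\,bN\min\{b,\sqrt{k/N}\}$.
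\end{lemma}

\begin{IEEEproof}
Let $1\le\kappa\le N$ be an integer, $K=2^\kappa$ and $q=\lceil\kappa/4\rceil$. Split the $N$ signs into $q$ blocks, each of size at least $N/(2q)$. By the Paley--Zygmund inequality and symmetry, a block sum is at least half its standard deviation with probability at least $3/32>1/16$. Hence $\Prob(X_1\ge x)\ge16^{-q}$ for $x=\sqrt{N\kappa/32}$.

We have $K-1\ge16^{q-1}$. Jensen's inequality in $X_K$ therefore gives
\begin{equation}\label{eq:max}
\E\max_{v\le K}X_v\ge\E\max\{0,X_1,\dots,X_{K-1}\}\ge(1-e^{-1/16})\,x=c_0\sqrt{N\kappa},
\end{equation}
where $c_0\in(0,1)$ is a fixed constant.

If $c_0^2b^2N\ge4$, take $\kappa=\min\{k,\lfloor c_0^2b^2N/4\rfloor\}$. Then
\[
\Psi\ge c_0b\sqrt{N\kappa}-\kappa\ge\tfrac12c_0b\sqrt{N\kappa},\qquad\kappa\ge\min\{k,c_0^2b^2N/8\},
\]
which suffices. Otherwise take $K=2$. By Jensen's inequality, \eqref{eq:max} and the identity $\frac12\E|X_1-X_2|=\E\max\{X_1,X_2\}$,
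\[
\Psi=\E\log\cosh\frac{b|X_1-X_2|}{2}\ge\log\cosh(c_0b\sqrt N)\ge\frac{c_0^2b^2N}{4}.
\]
The last step uses $\log\cosh y\ge y^2/4$ on $[0,2]$.
\end{IEEEproof}

Now let $\cU=[K]$ carry the uniform prior, let $\cW=\{0,1\}$, and let the samples lie in $\{-1,1\}^K$. For $0<\epsilon\le\frac14$ and $|a|\le\frac14$, set
\[
\ell(u,w,z)=\tfrac12+w\,(a-\epsilon z_u)\in[0,1],\qquad\pi_u(w)\propto e^{\beta aw}.
\]
We consider two environments.
\begin{itemize}
\item In environment I there is one task, the uniform law on $\{-1,1\}^K$. Put $h=\beta\epsilon/\sqrt n$. This problem satisfies the heterogeneity condition for every $\sigma$.
\item In environment II a task is the point mass at a uniformly random $z$. Put $h=\beta\epsilon$. This problem satisfies the heterogeneity condition for $\sigma\ge\epsilon$.
\end{itemize}
Write $J=\SKL(U;D_{1:m})/m$ and $\delta=\Prob(W_1=1)-\Prob(W_T=1)$.

\begin{lemma}\label{lem:model}
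In either environment, if $h\le1$, one can choose $2\le K\le2^{k_U}$ so that
\[
J\ge c\,h\min\{h,\sqrt{k_U/m}\}\qquad\text{and}\qquad\delta\ge cJ .
\]
In environment I, $\Delta=-a\delta$. In environment II, $\gen=\Delta=\frac Jh\big(\epsilon-a\tanh\frac h2\big)$.
\end{lemma}

\begin{IEEEproof}
Let $H_{u,i}$ be $\beta\epsilon$ times the average of the $u$-th coordinates of the samples in $D_i$. These variables are i.i.d.\ copies of a scaled sum of signs $H$ with variance $h^2$. Put
\[
\phi(x)=\log(1+e^x),\qquad g(x)=\phi'(x)=\frac1{1+e^{-x}},\qquad S_u=\sum_{i=1}^m\phi(H_{u,i}).
\]
Then $\log V(u,D_i)=\phi(H_{u,i})+\text{const}$ and $Q_{u,D_i}(1)=g(H_{u,i})$. Given the data, $U=u$ with probability proportional to $e^{S_u}$.

\emph{Lower bound on $J$.} By \eqref{eq:env} and \eqref{eq:soft},
\[
mJ=\E S_U-\E S_1\ge\E\log\Big(\frac1K\sum_ue^{S_u-\E S_1}\Big).
\]
Write $H_{u,i}=\zeta_{u,i}|H_{u,i}|$, with uniform signs $\zeta_{u,i}$ independent of the absolute values. Since $\phi(x)-x/2$ is even,
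\[
\E[S_u-\E S_1\mid\zeta]=b\sum_i\zeta_{u,i},\qquad b=\tfrac12\E|H|\in[h/4,h/2].
\]
Jensen's inequality, conditionally on $\zeta$, gives $mJ\ge\Psi(K,m,b)$. Choosing $K$ by Lemma~\ref{lem:walk} proves the first claim.

\emph{Comparison of $\delta$ with $J$.} Define
\[
A=\sum_{i=2}^m\phi(H_{1,i})-\log\sum_{v=2}^Ke^{S_v},\qquad\psi(x)=K\,\E\,g(\phi(x)+A).
\]
The variable $A$ is independent of $H_{1,1}$. By symmetry in $u$, we have $\E f(H_{U,1})=\E[\psi(H)f(H)]$ for every $f$, and in particular $\E\psi(H)=1$. On the test task the corresponding variable has the law of $H$. Therefore
\[
J=\operatorname{Cov}(\psi(H),\phi(H)),\qquad\delta=\operatorname{Cov}(\psi(H),g(H)).
\]

We have $\psi'(x)=K\,\E[g(x)g'(\phi(x)+A)]>0$. The integrand has logarithmic derivative $1-2g(x)g(\phi(x)+A)\in[-1,1]$. Hence
\[
\psi'(0)e^{-|x|}\le\psi'(x)\le\psi'(0)e^{|x|}.
\]
Since $\phi$ is $1$-Lipschitz and $\E e^{4|H|}\le2e^8$, two applications of Cauchy--Schwarz give
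\[
J\le\psi'(0)\,h\,\big(\E[H^2e^{2|H|}]\big)^{1/2}\le6^{1/4}e^2\,\psi'(0)\,h^2 .
\]
On the other hand, $\E g(H)=\frac12$ and $g'(x)\ge\frac14e^{-|x|}$. Both $\psi(H)-\psi(0)$ and $g(H)-\frac12$ have the sign of $H$, so
\[
\delta=\E\big[(\psi(H)-\psi(0))(g(H)-\tfrac12)\big]\ge\tfrac14\psi'(0)\,\E[H^2e^{-2|H|}]\ge\tfrac14e^{-2\sqrt3}\,\psi'(0)\,h^2 .
\]
The last step is Jensen's inequality under the weight $H^2/h^2$. Thus $\delta\ge cJ$.

\emph{The transfer gap.} In environment I, $L_P=\frac12+aw$, so $\Delta=-a\delta$.

In environment II the tasks determine the data, so $\cI=0$ and $\gen=\Delta$. Let $\Prob(H_{U,1}=h)=\frac12+\eta$. Then $J=\eta\,(\phi(h)-\phi(-h))=\eta h$. Given $z_U=y$, the expected population risk after adaptation is $r(y)=\frac12+g(hy)(a-\epsilon y)$. The event $y=1$ has probability $\frac12+\eta$ on a training task and $\frac12$ on the test task. Hence $\Delta=\eta\,(r(-1)-r(1))=\eta\,(\epsilon-a\tanh\frac h2)$.
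\end{IEEEproof}

\emph{The term $\Gamma$.} Take the single task of environment I and uniform priors. In one problem, let $\cW$ be a point, $\cU=[K]$, $\ell=(1-z_u)/2$ and $(N,k)=(mn,k_U)$. In another, let $\cU$ be a point, $\cW=[K]$, $\ell=(1-z_w)/2$ and $(N,k)=(n,k_W)$.

In both problems the population risk is $\frac12$. The learned index $v$ has probability $p_v\propto e^{\beta X_v/(2n)}$, where $X_v$ is a sum of $N$ signs, and $\gen=\frac1{2N}\E\sum_vp_vX_v$. This Gibbs average is non-decreasing in the coefficient $\beta/(2n)$, because its derivative is a variance. With $b=\min\{1,\beta/(2n)\}$, inequality \eqref{eq:soft} and Lemma~\ref{lem:walk} give
\[
\gen\ge\frac{\Psi(K,N,b)}{2Nb}\ge c\min\{b,\sqrt{k/N}\}.
\]
The larger of the two bounds is at least $c\,\Gamma$.

\emph{The term $(\sigma+\theta)\omega$.} Take $a=-\frac14$, and recall from \eqref{eq:seen} that $\gen\ge\Delta$.

Suppose $\sigma\le n^{-1/2}$, so that $s\le\sqrt{5/(4n)}$. Use environment I with $\epsilon=\min\{\frac14,\sqrt n/\beta\}$. Then $\theta/5\le h\le1$, and Lemma~\ref{lem:model} gives $\Delta\ge c\,\theta\omega$. The remaining term is covered by the previous bound, since
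\[
\sigma\omega\le n^{-1/2}\min\{1,\beta s,\sqrt{k_U/m}\}\le2\Gamma .
\]

Suppose $\sigma>n^{-1/2}$, so that $s\le\sqrt{5/4}\,\sigma$. Use environment II with $\epsilon=\min\{\sigma/2,1/\beta\}$. Then $\theta/3\le h\le1$, and either $\epsilon=\sigma/2$ or $h=1$. As $\tanh(h/2)\ge h/3$, Lemma~\ref{lem:model} gives
\[
\Delta\ge c\,(\epsilon+h)\min\{h,\sqrt{k_U/m}\}\ge c\,(\sigma+\theta)\,\omega .
\]
Taking the largest of these lower bounds proves part 2.

\emph{Negative error.} Use environment II with $a=\frac14$ and $\epsilon=1/\beta$, so that $h=1$. Then $\gen=J\,(1/\beta-\frac14\tanh\frac12)$ with $J>0$. Since $\frac14\tanh\frac12>\frac19$, this is negative for $\beta\ge9$, which proves part 3.

\subsection{Proof of Theorem~\ref{thm:particles}}\label{app:particles}

We use a standard type of bias bound for importance sampling (compare \cite{agapiou}). Fix all tasks and datasets. Let $P$ and $P'$ be the outputs of the meta-learner on $(D_1,D_{2:m})$ and $(D_T,D_{2:m})$, and put $\lambda=\dd P'/\dd P$. The resampling weights are proportional to $\lambda(U_r)$, and $\E\lambda(U_r)=1$. By Jensen's inequality, the $P$-density of $U^*$ satisfies
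\[
R\,\lambda(u)\,\E\Big[\frac1{\lambda(u)+\sum_{r\ge2}\lambda(U_r)}\Big]\ge\frac{R\,\lambda(u)}{\lambda(u)+R-1}.
\]
The total variation distance between the law of $U^*$ and $P'$ is therefore at most
\[
\int\frac{\lambda\,(\lambda-1)^+}{\lambda+R-1}\,\dd P\le\frac1R\int\lambda^2\,\dd P .
\]
Since the loss lies in $[0,1]$, Corollary~\ref{cor:swap} gives $|\gen_R-\cI/\gamma|\le\frac1R\,\E\int\lambda^2\dd P$.

With the notation of Appendix~\ref{app:upper}, for $i\in\{1,T\}$ let
\[
Y_i(u)=\int e^{\beta\xi(u,w,D_i)}\rho_u(\dd w),\qquad\bar Y_i=\int Y_i\,\dd\nu .
\]
By \eqref{eq:tilt}, $\dd P=(Y_1/\bar Y_1)\,\dd\nu$ and $\dd P'=(Y_T/\bar Y_T)\,\dd\nu$. Hence
\[
\int\lambda^2\,\dd P=\int\frac{Y_T^2}{\bar Y_T^2}\cdot\frac{\bar Y_1}{Y_1}\,\dd\nu .
\]
Condition on $D_{2:m}$, which fixes $\nu$ and leaves $D_1$ and $D_T$ independent. For $q\le0$ or $q\ge1$, Jensen's inequality and sub-Gaussianity bound both $\E Y_i(u)^q$ and $\E\bar Y_i^{\,q}$ by $e^{q^2\beta^2s^2/2}$. By Cauchy--Schwarz,
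\[
\E\big[Y_T(u)^2/\bar Y_T^2\big]\le e^{8\beta^2s^2},\qquad\E\big[\bar Y_1/Y_1(u)\big]\le e^{2\beta^2s^2}.
\]
Multiplying these bounds and integrating over $\nu$ proves the first claim. The second follows from $0\le\cI/\gamma\le\Gamma$.

\end{document}
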